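# Blind-Draw Bandits: Near-Optimal Long-Horizon Tracking of Extremely Many Arms with an Unknown Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

When a bandit has more arms than can be sampled before the payouts change, a policy must share information between arms. Existing policies do so through a metric or kernel supplied by the user. In this manuscript, we show that over long horizons the kernel need not be supplied. We consider $K$ arms with bounded payouts whose means are fixed in advance, lie in the unit ball of an unknown reproducing kernel Hilbert space, and move by at most $\delta\le 1/2$ per round. Our policy is given only $K$ and the horizon $T$. Take any kernel that is bounded by one and places some two arms a constant distance apart. Once $T\ge K\delta^{-20}$, the policy's expected dynamic regret is within a factor $\mathcal O(\ln^{9/2}(K/\delta))$ of the minimax regret of policies that know this kernel and $\delta$. No arm features, candidate kernels, rank condition or diversity condition are needed. We also show that the horizon must grow linearly in $K$ and polynomially in $1/\delta$. The result is statistical: the policy is not computationally efficient.

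## 1 Introduction

In a multi-armed bandit problem, a policy repeatedly selects an arm $x_t$ from a set $\mathcal X$ of $K\ge2$ arms and observes only the payout $y_t$ of that arm. We write $\mu_t(x)$ for the mean payout of arm $x$ in round $t$. In a non-stationary environment, the goal is to minimize the expected dynamic regret

$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_x\mu_t(x)-\mu_t(x_t)\Big).$$

If the means move by up to $\delta$ per round, an observation may be useless after $T_w=1/\delta$ rounds. Everett et al. [1] drew attention to the regime $K\gtrsim T_w$, in which the environment changes before every arm can be tried. Their Quick-Draw policy copes by interpolating between arms with a given metric. The Gaussian process (GP) policies against which they compare use a given kernel family.

This leaves open where the geometry should come from. In the advertising experiment of [1], for example, it is taken from one numerical attribute of each product. It is natural to ask whether a policy that sees the arms only as labels can track the optimum as well as one that has been told the correct kernel.

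There are reasons for doubt. When $K\gg T_w$, the policy never sees more than a small part of any payout function. Past payout functions need not resemble future ones. Learning to predict most arms is also not enough, because the one mispredicted arm may be the best.

In this manuscript, we show that the answer is nevertheless yes, provided the horizon is long enough. Suppose payouts lie in $[-1,1]$ and the means are fixed in advance in the unit ball of the Hilbert space of a kernel $k\le1$. Let $\Gamma_k(N)$ be twice the maximum information gain of $k$ from $N$ observations, and let

$$\rho^*=\min_{N\ge2}\rho(N),\qquad \rho(N)=\sqrt{\frac{1+\Gamma_k(N)}{N}}+\delta N. \tag{1}$$

For $\delta\le1/2$ we prove three statements.

1. One policy, given only $K$ and $T$, has regret $\mathcal O(\rho^*T\ln^4(K/\delta))$ for every such kernel whenever $T\ge KT_w^{20}$.
2. For every such kernel under which some two arms are a constant distance apart, a policy that knows $k$ and $\delta$ cannot improve on $\rho^*T$ by more than a factor $\mathcal O(\sqrt{\ln T_w})$ at these horizons.
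3. Without the kernel, a horizon of order $KT_w^{2/3}$, up to logarithms, is necessary to reach this rate.

Thus, up to logarithms, the cost of not knowing the kernel is a learning period that is linear in the number of arms. We have not optimized the exponent 20, and one component of the policy takes exponential time.

## 2 Review of Existing Methods

Policies that ignore relations between arms have per-round regret of order $(K\delta)^{1/3}$ under drift [2], which is vacuous when $K\ge T_w$. Recent parameter-free switching bounds [3] likewise pay for all $K$ arms at every switch.

With a known geometry, the dependence on $K$ can be removed. GP-UCB [4] has been extended to changing payouts through sliding windows [5] and adaptive restarts [6]. Iwazaki and Takeno [7] and Cai and Scarlett [8] give near-matching upper and lower bounds for known Matérn kernels. Ma and Scarlett [9] give a general information-gain lower bound for stationary kernel bandits, and our Theorem 3(a) is a drifting counterpart for finitely many arms. Nguyen et al. [10] treat non-stationary Lipschitz bandits with a known metric. The regret analysis of Quick-Draw [1] covers stationary payouts only.

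The work closest to ours learns shared structure from a sequence of problems. Zheng et al. [11] and Azizi et al. [12] compete with a small unknown pool of arms. Kernel structure need not provide a small pool: for linear payouts on a sphere, a near-optimal pool has size exponential in the dimension. Wang et al. [13] estimate an unknown GP prior from offline data on independent draws. Schur et al. [14] learn a kernel online when it is a sparse combination of known base kernels. Duong et al. [15] and Khosravi and Huo [16] learn a low-dimensional subspace of a known feature space. To our knowledge, no earlier result attains the known-kernel rate for an arbitrary unknown kernel. In stationary problems, even adapting to unknown kernel smoothness has a polynomial cost [17]. This does not conflict with our result, in which $\delta>0$ and $T$ is large compared with $1/\delta$.

Our policy uses several established ideas:

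- phased elimination with GP estimates [18], and randomized sampling order to control drift [7];
- resolving a constant fraction of a set from a uniform sample of it [19];
- weighted majority [20];
- the worst-case analysis of the Widrow–Hoff rule [21];
- doubling of sampling weights [22] and online row sampling [23];
- bandit-over-bandit tuning [24].

The main new ingredient is Theorem 1. It shows that a regression which never sees the kernel predicts all arms simultaneously, at nearly the known-kernel accuracy, after a number of rounds linear in $K$.

## 3 The Blind-Draw Bandit Policy

We assume that the means are fixed in advance, and that payouts lie in $[-1,1]$ and are independent across rounds. There are unknown vectors $\phi_x$ and $\theta_t$ in a Euclidean space, of any dimension, such that

$$\mu_t(x)=\langle\phi_x,\theta_t\rangle,\qquad \|\theta_t\|\le1,\qquad |\mu_{t+1}(x)-\mu_t(x)|\le\delta. \tag{2}$$

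The first two conditions say that $\mu_t$ has norm at most one for the kernel $k(x,x')=\langle\phi_x,\phi_{x'}\rangle$. Other norm bounds are covered by rescaling $k$.

For a kernel $h$ and a list $X=(x_1,\dots,x_m)$ of arms, possibly with repetitions, let $h_X$ be the Gram matrix. Define $\Gamma_h(m)=\max_X\ln\det(I+h_X)$ and

$$\sigma_h^2(x\mid X)=\min_{w\in\mathbb R^m}\Big\{h(x,x)-2\sum_iw_ih(x,x_i)+w^\top h_Xw+\|w\|^2\Big\}. \tag{3}$$

This is the GP posterior variance with unit noise. We write $w_h(x\mid X)$ for the minimizer.

The basic policy has two hyperparameters $N$ and $g$, both powers of two. Set

$$\varepsilon=\sqrt{g/N},\qquad L=\lceil C_0\ln(KN)\rceil,\qquad \bar n=gL,$$

where $C_0$ is a sufficiently large absolute constant. We only use pairs with $\varepsilon\le L^{-4}$. Such a pair is *valid* if

$$\max_xk(x,x)\le N,\qquad \Gamma_k(N)\le g,\qquad \delta N\le\varepsilon. \tag{4}$$

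A *run* consists of $N^2$ epochs of $M=KN^{10}$ windows each, so it has $S=KN^{12}$ windows. A window contains a *stage* of $Lm$ rounds for each $m=16g,32g,\dots,N$, then a *tail* of $NL$ rounds, and then one spare round. Its length $W$ satisfies $NL\le W\le3NL$.

### 3.1 Elimination by a committee of kernels

Consider all assignments to the arms of vectors in $\mathbb R^{N^6L}$ with coordinates in $N^{-7}\mathbb Z\cap[-N,N]$. The *committee* $\mathcal H$ consists of the resulting Gram kernels $h$ that satisfy $\Gamma_h(N)\le2g$. For each stage size $m$ we keep weights $\omega_m(h)$, equal to one at the start of the run.

Each window starts with active set $A=\mathcal X$. Stage $m$ sets $U=A$ and makes $L$ passes of the following form. If $U$ is empty, the pass just plays an arm of $A$ for $m$ rounds.

1. Draw a list $X$ of $m$ independent uniform arms from $U$.
2. For $m$ rounds, play the entry of $X$ at a fresh uniform index. Let $Y_i$ be the total payout obtained from index $i$.
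3. For each $x\in U$, call $h$ *confident* if $\sigma_h^2(x\mid X)\le16g/m$. Its prediction is $w_h(x\mid X)\cdot Y$.
4. If the confident kernels carry at least half of the weight $\omega_m$, let $\hat\mu_m(x)$ be a weighted median of their predictions and remove $x$ from $U$.

Put $\Delta_m=L^4\sqrt{g/m}$. If $U$ is empty after the last pass, we delete from $A$ all arms with $\hat\mu_m(x)<\max_A\hat\mu_m-8\Delta_m$. Otherwise $A$ is left unchanged.

### 3.2 Landmark regression

To train the committee, we must find an arm on which it is wrong. Checking a random arm may succeed only with probability $1/K$, and the committee may need order $K$ corrections. That approach would give a horizon quadratic in $K$. Instead, we learn to reconstruct all arms from a few *landmarks*.

We keep a growing list $Z=(z_1,\dots,z_n)$ of landmarks. Each arm $x$ has a *level* and a coefficient vector $c(x)\in\mathbb R^{\bar n}$, initially zero. Whenever an arm enters level $\ell$, a coin is tossed and the arm is appended to $Z$ with probability $\min\{1,2^\ell/K\}$. Coins are tossed one at a time. At the start of a run, $Z$ is empty and every arm enters level $0$.

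During an epoch, $Z$ and $c$ are fixed. Let $\mathcal P$ be the set of ordered pairs $(x,z)$, $(z,x)$ and $(x,x)$ with $x\in\mathcal X$ and $z\in Z$. Each window contains a *probe* with probability $1-\varepsilon$. A probe picks a uniform tail round $t$ and a uniform pair $(u,u')\in\mathcal P$, and plays $u$ in round $t$ and $u'$ in round $t+1$. At the end of the epoch we form

$$\hat G(u,u')=\frac{|\mathcal P|}{(1-\varepsilon)M}\sum_{\text{probes of }(u,u')\text{ in the epoch}}y_ty_{t+1}.$$

Let $a_x=\mathbf 1_x-\sum_{i\le n}c_i(x)\mathbf 1_{z_i}\in\mathbb R^{\mathcal X}$. Using this $a_x$, we record an error score and update the coefficients of every arm:

$$\hat q(x)=\frac1N\sum_{u,u'}a_x(u)a_x(u')\hat G(u,u'),\qquad c_i(x)\leftarrow c_i(x)+\frac1N\sum_ua_x(u)\hat G(u,z_i)\quad(i\le n). \tag{5}$$

An arm is then *promoted* to the next level if, since it entered its present level, either $\|c(x)\|$ has grown by more than $5L$ or its scores sum to more than $4L^4$. If ever $n>\bar n$ or some $\|c(x)\|>L^2$, the run is *abandoned* and its remaining rounds are played arbitrarily.

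### 3.3 Surveys and corrections

A window without a probe contains a *survey*. In each tail round $t$ we draw $I_t$ uniformly from $\{1,\dots,\bar n\}$ and play $z_{I_t}$, or any arm if $I_t>n$. We then set

$$\tilde\mu(x)=\varepsilon^2\sum_{t\in\text{tail}}c_{I_t}(x)\,y_t.$$

For each $m$, we check whether some estimate from this window satisfies $|\hat\mu_m(x)-\tilde\mu(x)|>3\Delta_m$. If so, we choose one such $x$ and make a *correction*. In the pass that produced $\hat\mu_m(x)$, every confident kernel whose prediction for $x$ differs from $\tilde\mu(x)$ by more than $3\Delta_m$ has its weight $\omega_m$ halved.

> **Algorithm 1: one run of Blind-Draw**
>
> **Input:** $K$, $N$, $g$.
>
> 1. Initialize the weights, coefficients, levels and landmarks.
> 2. In each window, perform the stages. Then, with probability $\varepsilon$, perform a survey and its corrections. Otherwise perform a probe. Play an arm of $A$ in all remaining rounds.
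> 3. After each epoch, apply (5), promote arms, and toss their coins.

### 3.4 Interpreting and removing the hyperparameters

Up to logarithms, $N$ is the number of rounds over which the payouts are treated as constant, $g$ is the number of landmarks, and $\varepsilon$ is the target regret per round.

The full Blind-Draw policy selects them online. Put $Q=T/K$ and divide time into blocks of $B=\lceil KQ^{3/4}\rceil$ rounds. In each block, EXP3 [25] selects a pair of powers of two with $N\le Q$ and $\varepsilon\le L^{-4}$. The policy performs as many fresh runs with this pair as fit in the block, and returns the block's average payout to EXP3. Leftover rounds are played arbitrarily, as are all rounds if there is no such pair.

## 4 Regret Bound

Our first result is a concentration bound for the landmark regression. For window $s$, with the coefficients and landmarks then in use, define

$$b_s=\frac1{NL}\sum_{t\in\text{tail of }s}\ \max_{x\in\mathcal X}\Big|\mu_t(x)-\sum_{i\le n}c_i(x)\mu_t(z_i)\Big|.$$

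**Theorem 1.** *Assume (2) and let $(N,g)$ be valid. With probability at least $1-1/N$, the run is not abandoned and $\frac1S\sum_sb_s\le L^3\varepsilon$.*

The maximum over arms sits inside the time average. A separate regression guarantee for each arm would not give this, since different arms could fail at different times. The proof uses the fact that every arm undergoes the same linear update. Up to negligible noise, the vector of all errors is therefore a function of small average norm in the unknown Hilbert space.

Using this bound, we can control the regret of one run.

**Lemma 1.** *Assume (2) and let $(N,g)$ be valid. The expected regret of a run is $\mathcal O(L^4\varepsilon)$ times its length.*

Removing the hyperparameters gives our main result.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every environment satisfying (2), and every integer $N\ge\max\{2,\max_xk(x,x)\}$ with $T\ge KN^{20}$, Blind-Draw has*

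$$R_T\le C\ln^4(KN)\left(\sqrt{\frac{1+\Gamma_k(N)}N}+\delta N\right)T.$$

We next compare this with the best informed policy. Let $R_T^*(k,\delta)$ be the minimax regret over all environments satisfying (2), when $k$ and $\delta$ are known. Let $D=\max_{x,x'}\|\phi_x-\phi_{x'}\|$. Some dependence on $D$ is unavoidable, since all arms have the same mean when $D=0$.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold.*

*(a) For every kernel with $k(x,x)\le1$, every $0<\delta\le1/2$ and every $T\ge2/\delta$,*

$$R_T^*(k,\delta)\ge\frac{cD^2\rho^*T}{\sqrt{\ln(1/\delta)}}.$$

*(b) For every policy that is not given the kernel, there is a stationary environment satisfying (2), with a rank-one kernel $k\le1$ and $D=1$, in which $R_T\ge c\min\{T,\sqrt{KT}\}$.*

**Corollary 1.** *Suppose $k(x,x)\le1$, $D>0$, $0<\delta\le1/2$ and $T\ge K\delta^{-20}$. In every environment satisfying (2), Blind-Draw has*

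$$R_T=\mathcal O\big(\rho^*T\ln^4(K/\delta)\big)=\mathcal O\big(D^{-2}\ln^{9/2}(K/\delta)\big)\cdot R_T^*(k,\delta).$$

*Proof.* If a minimizer in (1) is at most $1/\delta$, apply Theorem 2 to it. Otherwise $\rho^*\ge1$, and the first bound follows from $R_T\le2T$. The second bound then follows from Theorem 3(a). ∎

We write $\mathcal O^*$ to hide logarithms of $K$, $N$ and $1/\delta$. The kernels in Theorem 3(b) have $\rho^*=\mathcal O^*(\delta^{1/3})$. Hence no policy can satisfy the conclusion of Corollary 1 for all kernels unless $T$ is at least of order $K\delta^{-2/3}$, up to logarithms.

If $\Gamma_k(N)=\mathcal O^*(N^a)$ with $a<1$, then $\rho^*=\mathcal O^*(\delta^{(1-a)/(3-a)})$. Suppose, for instance, that the arms have hidden locations in $[0,1]^d$. The standard information-gain exponents [26] are $a=0$ for the squared exponential kernel and $a=d/(2\nu+d)$ for the Matérn kernel with $\nu>1/2$. They give per-round regret $\mathcal O^*(\delta^{1/3})$ and $\mathcal O^*(\delta^{\nu/(3\nu+d)})$ respectively. At the horizons of Corollary 1, Blind-Draw attains these rates without the locations, the dimension, the smoothness or the length scale.

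## 5 Conclusion

We have shown that, for bounded payouts whose means drift obliviously within a kernel's unit ball, a single policy nearly matches the minimax tracking regret of every bounded, nondegenerate kernel. It needs a horizon that is linear in the number of arms and polynomial in $T_w$, and both kinds of growth are necessary. The best exponent of $T_w$ lies between $2/3$ and $20$ and remains open. The landmark regression runs in polynomial time, but the committee does not. Whether the same guarantee is possible at a computational cost closer to that of Quick-Draw is also open.

## References

[1] D. Everett, F. Lu, E. Raff, F. Camacho, J. Holt. Quick-Draw bandits: Quickly optimizing in nonstationary environments with extremely many arms. KDD, 2025.

[2] O. Besbes, Y. Gur, A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. NeurIPS, 2014.

[3] M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.

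[4] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. ICML, 2010.

[5] X. Zhou, N. Shroff. No-regret algorithms for time-varying Bayesian optimization. CISS, 2021.

[6] K. Hong, Y. Li, A. Tewari. An optimization-based algorithm for non-stationary kernel bandits without prior knowledge. AISTATS, 2023.

[7] S. Iwazaki, S. Takeno. Near-optimal algorithm for non-stationary kernelized bandits. AISTATS, 2025.

[8] X. Cai, J. Scarlett. Lower bounds for time-varying kernelized bandits. arXiv:2410.16692.

[9] C. Ma, J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.

[10] N. Nguyen, S. Gaucher, C. Vernade. Non-stationary Lipschitz bandits. arXiv:2505.18871.

[11] K. Zheng, H. Luo, I. Diakonikolas, L. Wang. Equipping experts/bandits with long-term memory. NeurIPS, 2019.

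[12] M. Azizi, T. Duong, Y. Abbasi-Yadkori, A. György, C. Vernade, M. Ghavamzadeh. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001.

[13] Z. Wang, B. Kim, L. Kaelbling. Regret bounds for meta Bayesian optimization with an unknown Gaussian process prior. NeurIPS, 2018.

[14] F. Schur, P. Kassraie, J. Rothfuss, A. Krause. Lifelong bandit optimization: No prior and no regret. UAI, 2023.

[15] T. Duong, Z. Wang, C. Zhang. Beyond task diversity: Provable representation transfer for sequential multi-task linear bandits. NeurIPS, 2024.

[16] H. Khosravi, X. Huo. Catching a moving subspace: Low-rank bandits beyond stationarity. arXiv:2605.20269.

[17] Y. Liu, A. Singh. Adaptation to misspecified kernel regularity in kernelised bandits. AISTATS, 2023.

[18] Z. Li, J. Scarlett. Gaussian process bandit optimization with few batches. AISTATS, 2022.

[19] D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. FOCS, 2017.

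[20] N. Littlestone, M. Warmuth. The weighted majority algorithm. Information and Computation, 1994.

[21] N. Cesa-Bianchi, P. Long, M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. IEEE Transactions on Neural Networks, 1996.

[22] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. Journal of the ACM, 1995.

[23] M. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX/RANDOM, 2016.

[24] W. C. Cheung, D. Simchi-Levi, R. Zhu. Hedging the drift: Learning to optimize under non-stationarity. arXiv:1903.01461.

[25] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.

[26] S. Vakili, K. Khezeli, V. Picheny. On information gain and regret bounds in Gaussian process bandits. AISTATS, 2021.

[27] D. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.

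[28] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemporary Mathematics, 1984.

## Appendix A: Proofs

We use the following standard facts.

**(F1)** Appending $x$ to a list $X$ increases $\ln\det(I+h_X)$ by $\ln(1+\sigma_h^2(x\mid X))$. Posterior variances do not increase when the list is extended. Consequently, $\Gamma_h$ is nondecreasing and subadditive. Also,

$$\sigma_k^2(x\mid X)=\phi_x^\top\Big(I+\sum_i\phi_{x_i}\phi_{x_i}^\top\Big)^{-1}\phi_x.$$

**(F2)** By Freedman's inequality [27], if adapted variables satisfy $|\xi_i|\le b$ and $\sum_i\mathbb E[\xi_i^2\mid\text{past}]\le v$, then

$$P\Big(\Big|\sum_i(\xi_i-\mathbb E[\xi_i\mid\text{past}])\Big|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2v+2bu}\Big).$$

In particular, if $b\le s$ and $v\le s^2$, a deviation of $Ls$ has probability at most $2e^{-L/4}$.

**(F3)** By the Johnson–Lindenstrauss lemma [28], for $0<\tau<1$, any $K$ vectors of squared norm at most $N$ can be mapped to dimension $\mathcal O(\tau^{-2}\ln K)$ while changing each inner product by at most $\tau N$.

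In Sections A.1 and A.2 the pair $(N,g)$ is valid. Thus $N\ge gL^8$, $\bar n\le N/L^7$ and $1/N\le\varepsilon$. Taking $C_0$ large makes $L$ exceed any required absolute constant.

### A.1 Proof of Theorem 1

The proof uses Lemmas 2 and 3, which follow it. Write $\operatorname{avg}_j$ for the average over the tail rounds of epoch $j$, and $\operatorname{avg}$ for the average over all tail rounds of the run. These sets of rounds are deterministic, and

$$\sum_j\tfrac1N\operatorname{avg}_j=N\operatorname{avg}.$$

Superscript $j$ denotes a value in use during epoch $j$. For a tail round $t$ of that epoch, let $v_t=(\mu_t(z_i))_i$ and $v_t'=(\mu_{t+1}(z_i))_i$, using the current landmarks and padding with zeros to length $\bar n$.

Steps 1–3 concern the epochs that are carried out. Step 4 shows that all of them are.

**Step 1: the probes are accurate.** Let $G^j(u,u')=\operatorname{avg}_j\mu_t(u)\mu_{t+1}(u')$. The estimate $\hat G^j(u,u')$ is a sum with one term per window, and the conditional means of these terms add up to $G^j(u,u')$. Since $|\mathcal P|\le3K\bar n$, fact (F2) applies with

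$$b=v=\frac{|\mathcal P|}{(1-\varepsilon)M}\le N^{-9}.$$

An error larger than $N^{-4}$ therefore has probability at most $2e^{-N/4}$. There are at most $KN^3$ estimates. Except with probability $1/(2N)$, all of them satisfy

$$|\hat G^j(u,u')-G^j(u,u')|\le N^{-4}. \tag{6}$$

We work on this event.

In any epoch that is carried out, $\|a_x\|_1\le1+\sqrt{\bar n}L^2\le\sqrt N$. Since $|\hat G^j|\le2$, update (5) gives

$$\|c^{j+1}(x)-c^j(x)\|\le1,\qquad|\hat q^j(x)|\le2. \tag{7}$$

**Step 2: all arms follow one vector-valued regression.** For the analysis only, define matrices $\Lambda^j$ and residuals $r_t$ by

$$\Lambda^1=0,\qquad r_t=\theta_t-\Lambda^jv_t,\qquad \Lambda^{j+1}=\Lambda^j+\tfrac1N\operatorname{avg}_jr_tv_t'^\top.$$

Put $\bar c^j(x)=(\Lambda^j)^\top\phi_x$ and

$$\bar e_t(x)=\langle\phi_x,r_t\rangle=\mu_t(x)-\bar c^j(x)\cdot v_t.$$

Then $\bar c^{j+1}(x)=\bar c^j(x)+\frac1N\operatorname{avg}_j\bar e_t(x)v_t'$.

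The policy's residuals are $e_t(x)=\mu_t(x)-c^j(x)\cdot v_t$ and $e_t'(x)=\mu_{t+1}(x)-c^j(x)\cdot v_t'$. By (5) and (6),

$$c^{j+1}(x)=c^j(x)+\tfrac1N\operatorname{avg}_je_t(x)v_t'+\xi^j(x),\qquad\|\xi^j(x)\|\le N^{-4}.$$

Hence $c^j(x)-\bar c^j(x)$ follows the recursion of Lemma 2 with zero targets, perturbed by the $\xi^j(x)$. By that lemma, this linear recursion amplifies each perturbation by a factor of at most two. There are $N^2$ perturbations, so

$$\|c^j(x)-\bar c^j(x)\|\le2N^{-2},\qquad|e_t(x)-\bar e_t(x)|\le1/N. \tag{8}$$

Also $|e_t'(x)-e_t(x)|\le\|a_x\|_1\delta\le\varepsilon/\sqrt N$. Thus $e_t$ and $e_t'$ are both within $1/(2\sqrt N)$ of $\bar e_t$, which implies

$$|e_te_t'-\bar e_t^2|\le\frac{\bar e_t^2}2+\frac3{4N}.$$

By (6), $N\hat q^j(x)$ is within $N^{-3}$ of $\operatorname{avg}_je_t(x)e_t'(x)$. Define $q^j(x)=\frac1N\operatorname{avg}_j\bar e_t(x)^2$. Then $|\hat q^j-q^j|\le q^j/2+N^{-2}$, so over any range of epochs,

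$$\Big|\sum_j\hat q^j(x)-\sum_jq^j(x)\Big|\le\frac12\sum_jq^j(x)+1. \tag{9}$$

**Step 3: well-represented arms are not promoted.** Define the deterministic kernel

$$f(x,x')=N\operatorname{avg}\mu_t(x)\mu_t(x').$$

Suppose $x$ begins a level in epoch $i$, and $\sigma_f^2(x\mid Z^i)\le L^2$. We claim that $x$ is never promoted again.

By (3), there is a vector $c^*$ supported on the landmarks of $Z^i$ such that

$$\|c^*\|\le L,\qquad\sum_{l\ge i}\tfrac1N\operatorname{avg}_l(\mu_t(x)-c^*\cdot v_t)^2\le L^2.$$

Apply Lemma 2 with scalar targets $\mu_t(x)$ and comparator $c^*$. For $j\ge i$ it gives

$$\|\bar c^{j+1}(x)-c^*\|^2+\sum_{l=i}^jq^l(x)\le(1+L^{-3})\big((\|\bar c^i(x)\|+L)^2+4L^2\big).$$

Since $\|\bar c^i(x)\|\le L^2+1$, we obtain

$$\|\bar c^{j+1}(x)\|\le\|\bar c^i(x)\|+4L+1,\qquad \sum_{l=i}^jq^l(x)\le2L^4.$$

By (8) and (9), $\|c(x)\|$ grows by at most $5L$ and the scores sum to at most $3L^4+1$. This proves the claim.

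A landmark has $\sigma_f^2(x\mid Z)\le1$, as one sees by putting unit weight on itself in (3). Hence landmarks are never promoted. An arm that enters level $\lceil\log_2K\rceil$ becomes a landmark, so each arm visits at most $\lceil\log_2K\rceil+1\le L/9$ levels.

By (7) and the promotion rule, within one level $\|c(x)\|$ grows by at most $5L+1$ and the scores sum to at most $4L^4+2$. By (9), the $q^j(x)$ then sum to at most $9L^4$ within that level. For every arm, therefore,

$$\|c(x)\|\le L^2\ \text{ after every update},\qquad\sum_jq^j(x)\le L^5. \tag{10}$$

**Step 4: there are few landmarks.** Call a coin for arm $x$ *surprising* if $\sigma_f^2(x\mid Z)>L^2$ just before it is tossed. This property is determined before the toss. At any point in the sequence of tosses, let $p$ be the sum of the success probabilities and $n$ the number of successes. Let $p'$ and $n'$ be the same quantities for surprising coins only.

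The processes $e^{n-2p}$ and $e^{p'/2-n'}$ are nonnegative supermartingales starting at one. Put $\lambda=L/100$. By the maximal inequality, except with probability $2e^{-\lambda}\le1/(2N)$, we have at all times

$$n\le2p+\lambda,\qquad p'\le2n'+2\lambda.$$

The coins at level zero contribute at most one to $p$. By Step 3, each later coin follows a surprising coin of the same arm at the previous level, and has at most twice its success probability. Hence $p\le1+2p'$, and so $n\le2+8n'+9\lambda$.

On the other hand, (F1) and Lemma 3 give

$$16n'\le n'\ln(1+L^2)\le\ln\det(I+f_Z)\le2g+n.$$

Together these inequalities yield $n\le4+2g+18\lambda\le\bar n$. With (10), this shows that the run is never abandoned.

**Step 5: the error is small at all arms simultaneously.** Apply Lemma 2 with targets $\theta_t$ and comparator zero. Since $\|\theta_t\|\le1$, it gives $\operatorname{avg}\|r_t\|^2\le5$.

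For the analysis only, build a list $X^*$ of $N$ arms by repeatedly appending an arm of largest posterior variance under the true kernel $k$. By (F1),

$$N\ln\Big(1+\max_x\sigma_k^2(x\mid X^*)\Big)\le g.$$

Thus every $\sigma_k^2(x\mid X^*)$ is at most $e^{\varepsilon^2}-1\le2\varepsilon^2$. The Cauchy–Schwarz inequality for the matrix $I+\sum_{u\in X^*}\phi_u\phi_u^\top$ now gives

$$\max_x\bar e_t(x)^2\le2\varepsilon^2\Big(\|r_t\|^2+\sum_{u\in X^*}\bar e_t(u)^2\Big).$$

By (10), $\operatorname{avg}\bar e_t(u)^2\le L^5/N$ for each $u$. Therefore

$$\operatorname{avg}\max_x\bar e_t(x)^2\le2\varepsilon^2(5+L^5).$$

Jensen's inequality and (8) give $\operatorname{avg}\max_x|e_t(x)|\le L^3\varepsilon$. The two exceptional events have total probability at most $1/N$. ∎

**Lemma 2.** *Let $\psi_t$ be scalar or vector targets. Suppose $r_t=\psi_t-\Lambda^lv_t$ in epoch $l$, and $\Lambda^{l+1}=\Lambda^l+\frac1N\operatorname{avg}_lr_tv_t'^\top$. For any $\Lambda^*$, put $r_t^*=\psi_t-\Lambda^*v_t$. Then, in Frobenius norm and for $i\le j\le N^2$,*

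$$\|\Lambda^{j+1}-\Lambda^*\|^2+\frac1N\sum_{l=i}^j\operatorname{avg}_l\|r_t\|^2\le(1+L^{-3})\Big(\|\Lambda^i-\Lambda^*\|^2+\frac4N\sum_{l=i}^j\operatorname{avg}_l\|r_t^*\|^2\Big).$$

*Proof.* Put $E^l=\Lambda^l-\Lambda^*$. Since $\|v_t'\|^2\le\bar n\le N/2$,

$$\|E^{l+1}\|^2\le\|E^l\|^2+\frac2N\operatorname{avg}_l\langle r_t,E^lv_t'\rangle+\frac1{2N}\operatorname{avg}_l\|r_t\|^2.$$

We have $E^lv_t'=r_t^*-r_t+E^l(v_t'-v_t)$ and $\|v_t'-v_t\|^2\le\bar n\delta^2$. Using $2\langle r,z\rangle\le\|r\|^2/4+4\|z\|^2$ twice, we obtain

$$\|E^{l+1}\|^2+\frac1N\operatorname{avg}_l\|r_t\|^2\le\Big(1+\frac{4\bar n\delta^2}N\Big)\|E^l\|^2+\frac4N\operatorname{avg}_l\|r_t^*\|^2.$$

Iterate this inequality. The accumulated factor is at most $\exp(4N\bar n\delta^2)\le\exp(4L\varepsilon^4)\le1+L^{-3}$. ∎

**Lemma 3.** *Every list $Z$ of $n$ arms satisfies $\ln\det(I+f_Z)\le2g+n$.*

*Proof.* Let $\Sigma=g\operatorname{avg}\theta_t\theta_t^\top$, so that $\operatorname{tr}\Sigma\le g$. Let $\Phi$ have rows $\sqrt{N/g}\,\phi_z^\top$ for $z\in Z$. Then $f_Z=\Phi\Sigma\Phi^\top$, and

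$$\begin{aligned}\det(I+f_Z)&\le\det\big(I+\Phi(I+\Sigma)\Phi^\top\big)\\&=\det(I+\Sigma)\det\big((I+\Sigma)^{-1}+\Phi^\top\Phi\big)\le e^g\det(I+\Phi^\top\Phi).\end{aligned}$$

The last determinant equals $\det(I+k_X)$, where $X$ repeats each entry of $Z$ exactly $N/g$ times. Its logarithm is at most $\Gamma_k(nN/g)\le\lceil n/g\rceil g\le n+g$. ∎

### A.2 Proof of Lemma 1

Let $\mu^s$ be the mean vector in the first round of window $s$. Every mean vector in that window is within $\delta W\le3L\varepsilon$ of $\mu^s$ at every arm. All counts below include only windows that are carried out.

**Step 1: the committee contains a good kernel.** Counting the grid points gives

$$\ln|\mathcal H|\le KN^6L\ln(3N^8)\le KN^7.$$

Apply (F3) to the $\phi_x$ with $\tau=N^{-3}/2$, and round the images to the grid. Rounding moves each vector by at most $N^{-7/2}$. The resulting kernel $h^*$ is within $N^{-2}$ of $k$ in every entry. On lists of length $N$, the two Gram matrices differ by at most $1/N$ in operator norm. Thus $\Gamma_{h^*}(N)\le g+1$, and $h^*\in\mathcal H$.

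Put $\alpha=16g/m\le1$. Suppose $h^*$ is confident for $x$ in some pass of stage $m$, with weight vector $w$. By (3), $\|w\|^2\le\alpha$ and

$$\Big\|\phi_x-\sum_iw_i\phi_{x_i}\Big\|^2\le\alpha+\frac2N(1+\|w\|^2)\le2\alpha.$$

Let $\bar\mu$ be the time average of the means during the pass. Given the list, $w\cdot Y$ has mean $\sum_iw_i\bar\mu(x_i)$. The corresponding average of the $\theta_t$ has norm at most one, so this mean is within $\sqrt{2\alpha}$ of $\bar\mu(x)$.

Fact (F2) applies to $w\cdot Y$ with $b=\sqrt\alpha$ and $v=\alpha$. Take a union bound over arms and passes. Except with probability $2KLe^{-L/4}\le1/N$, every confident prediction of $h^*$ in the stage differs from $\mu^s(x)$ by at most

$$(L+2)\sqrt\alpha+3L\varepsilon\le\Delta_m. \tag{11}$$

**Step 2: every active arm receives an estimate.** Fix $U$, and draw $x$ uniformly from $U$, independently of the list $X$. By (F1), $\ln\det(I+h_X)$ is a sum of $m$ terms, each with expectation at least $\mathbb E\ln(1+\sigma_h^2(x\mid X))$. For $h\in\mathcal H$, this last expectation is therefore at most $2g/m$.

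Since $\ln(1+\alpha)\ge8g/m$, each $h$ fails to be confident with probability at most $1/4$. Averaging over $\omega_m$ and applying Markov's inequality shows that $x$ remains in $U$ with probability at most $1/2$. Each pass therefore reduces $|U|$ by at least half in expectation. After $L$ passes, $U$ is nonempty with probability at most $K2^{-L}\le1/N$.

**Step 3: surveys are accurate.** Because $\varepsilon^2NL=\bar n$, the mean of $\tilde\mu(x)$ is the average of $c(x)\cdot v_t$ over the tail. Fact (F2) applies with $b=\varepsilon L^2$ and $v=\varepsilon^2L^4$. Conditionally on a survey and on everything before it, with probability at least $1-1/N$,

$$\max_x|\tilde\mu(x)-\mu^s(x)|\le b_s+L^3\varepsilon+3L\varepsilon\le b_s+\Delta_m/2. \tag{12}$$

**Step 4: few stages fail.** Say that stage $m$ *fails* if $U$ ends nonempty or some estimate differs from $\mu^s$ by more than $4\Delta_m$. Let $F_m$ be the expected number of windows in which it fails. Let $O_m$ be the expected number of windows with $b_s>\Delta_m/2$. Let $C_m$ count the corrections to $\omega_m$, and let $H_m$ count those that halve the weight of $h^*$.

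At a correction, the confident kernels carry at least half of the total weight. By the definition of the median, at least half of their weight is halved. The total weight is thus multiplied by at most $7/8$. Hence $2^{-H_m}\le|\mathcal H|(7/8)^{C_m}$, which gives

$$C_m\le8(\ln|\mathcal H|+H_m).$$

The decision to survey is independent of $b_s$ and of the stages in that window. If $b_s\le\Delta_m/2$ and both (11) and (12) hold, then the weight of $h^*$ is not halved. Therefore

$$\mathbb EH_m\le\varepsilon(O_m+2S/N).$$

Conversely, suppose a stage fails with $U$ empty and $b_s\le\Delta_m/2$. Then any survey satisfying (12) causes a correction. By Steps 2 and 3,

$$\mathbb EC_m\ge\varepsilon(F_m-O_m-2S/N).$$

Combining the last three displays, and recalling that $S=KN^{12}$, we get

$$F_m\le9O_m+\frac{18S}N+\frac{8\ln|\mathcal H|}\varepsilon\le9O_m+\frac{19S}N.$$

The $\Delta_m$ form a geometric sequence with ratio $2^{-1/2}$. Their sum is at most $L^4$, and those smaller than $2b_s$ sum to at most $7b_s$. Use the latter bound on the event of Theorem 1 and the former on its complement. This gives $\sum_m\Delta_mO_m\le7L^3\varepsilon S+L^4S/N$, and hence

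$$\sum_m\Delta_mF_m=\mathcal O(L^4\varepsilon S). \tag{13}$$

**Step 5: summing the regret.** Measure gaps with respect to $\mu^s$. If no stage up to $m$ fails, the best arm survives and every survivor has gap at most $16\Delta_m$. So, if no earlier stage has failed, all arms active at the start of stage $m$ have gap at most $16\sqrt2\Delta_m\le23\Delta_m$. This also holds for the first stage, where $23\Delta_m\ge2$. The active set only shrinks, so the same bound applies for the rest of the window if stage $m$ fails.

The regret in one window is therefore at most

$$\sum_m23\Delta_mLm+16\Delta_NW+23W\sum_m\Delta_m\mathbf 1\{\text{stage }m\text{ fails}\}+2W\mathbf 1\{\text{survey}\}+4+2\delta W^2.$$

The last two terms account for the probe and the drift. The first sum is $\mathcal O(L^5\sqrt{gN})=\mathcal O(L^4\varepsilon W)$, and $\Delta_N=L^4\varepsilon$. Take expectations, sum over the windows and apply (13). The total is $\mathcal O(L^4\varepsilon SW)$. Abandonment adds at most $2SW/N$. ∎

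### A.3 Proof of Theorem 2

Let $N'$ be the power of two in $[N,2N)$. Let $g$ be the smallest power of two that is at least $\max\{1,\Gamma_k(N'),\delta^2N'^3\}$. Define $\varepsilon$ and $L$ from $(N',g)$. Then (4) holds for this pair. Subadditivity gives $\Gamma_k(N')\le2\Gamma_k(N)$, so $\varepsilon\le3\rho(N)$.

If $\varepsilon>L^{-4}$, the claim follows from $R_T\le2T$. Otherwise $(N',g)$ is valid. It is also available to EXP3, because $N'\le N^{20}\le Q$.

A run with this pair has length $T_0\le3LKN'^{13}$. Since $\varepsilon\ge N'^{-1/2}$ and $N'\ge L^8$,

$$T_0/\varepsilon\le KN'^{14}\le KN^{15}\le B.$$

Thus leftover rounds make up at most a fraction $\varepsilon$ of a block. By Lemma 1, choosing this pair gives expected regret $\mathcal O(L^4\varepsilon B)$ in every complete block.

Each block starts afresh, so the block payouts of all pairs form a random table that does not depend on EXP3's choices. With $J$ options, $n$ steps and bounded payouts, EXP3 has expected regret $\mathcal O(\sqrt{nJ\ln(2J)})$ against any fixed option [25]. Here $J\le(1+\log_2Q)^2$ and $n\le T/B$. Including the last incomplete block, the additional regret is

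$$\mathcal O\big(\sqrt{TBJ\ln(2J)}+B\big)=\mathcal O(TQ^{-1/8}\ln^2Q)=\mathcal O(TQ^{-1/20})=\mathcal O(T/N).$$

Since $1/N\le\rho(N)$ and $L=\mathcal O(\ln(KN))$, the theorem follows. ∎

### A.4 Proof of Theorem 3

**Lemma 4.** *Let $\sigma,\kappa\in(0,1]$. Let $F$ be a random function on $\mathcal X$ such that*

$$|F|\le\sigma,\qquad\max_x\mathbb EF(x)^2\le\frac1n,\qquad\mathbb E\max_xF(x)-\max_x\mathbb EF(x)\ge\kappa\sigma.$$

*Fix $0<b\le\kappa/4$ and $\lambda_1,\dots,\lambda_n\in[0,1]$. In round $i$, let the payouts be $\pm1$ with means $b\lambda_iF(x)$. Every policy chosen independently of $F$ has expected regret at least $\frac12b\kappa\sigma\sum_i\lambda_i$.*

*Proof.* Let $P_F$ be the law of the interaction, and $P_0$ its law when all means are zero. For $|u|\le1/2$, the divergence from a fair sign to a sign with mean $u$ is $-\frac12\ln(1-u^2)\le u^2$. Under $P_0$ the chosen arms are independent of $F$. The chain rule therefore gives $\mathbb E\,\mathrm{KL}(P_0\|P_F)\le b^2$.

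By the inequalities of Pinsker and Jensen, the expected total variation distance is at most $b$. Hence the arm $x_i$ chosen in round $i$ satisfies $\mathbb EF(x_i)\le\max_x\mathbb EF(x)+2\sigma b$. The expected regret of that round is at least $b\lambda_i\sigma(\kappa-2b)\ge b\lambda_i\sigma\kappa/2$. ∎

**Part (a).** We may assume $D>0$. Let $n\ge1$ be the largest integer with

$$\delta n\le\sqrt{(1+\Gamma_k(n))/n}. \tag{14}$$

Since $\Gamma_k(n)\le n\ln2$, we have $n\le2/\delta\le T$. By maximality, $\rho^*\le\rho(n+1)\le4\delta n$.

Choose a distribution $\pi$ on the arms that maximizes $\ln\det V$, where $V=I+n\sum_x\pi(x)\phi_x\phi_x^\top$. Put $s^2=\max_x\phi_x^\top V^{-1}\phi_x\le1$. First-order optimality shows that every arm in the support of $\pi$ attains this maximum. Hence $\operatorname{tr}(I-V^{-1})=ns^2$.

The eigenvalues $u$ of $V-I$ lie in $[0,n]$ and satisfy $\ln(1+u)\le\frac u{1+u}(1+\ln(1+n))$. Therefore

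$$\Gamma_k(n)\le\ln\det V\le ns^2(1+\ln(1+n)). \tag{15}$$

We now construct $F(x)=\langle\phi_x,\vartheta\rangle$ with $\|\vartheta\|\le1$.

*Case $ns^2\ge4$.* Draw $z\sim\pi$ and set $\vartheta=V^{-1}\phi_z/s$. Then $\|\vartheta\|\le1$, $|F|\le s$ and $F(z)=s$. Moreover,

$$\mathbb EF(x)^2=\frac{\phi_x^\top V^{-1}(V-I)V^{-1}\phi_x}{ns^2}\le\frac1n,$$

so $\mathbb EF(x)\le n^{-1/2}\le s/2$. Lemma 4 applies with $\sigma=s$ and $\kappa=1/2$.

*Case $ns^2<4$.* Take a unit vector along a difference $\phi_x-\phi_{x'}$ of length $D$. Let $\vartheta$ be this vector multiplied by $n^{-1/2}$ and by a fair random sign. Then $\mathbb EF=0$ and $\mathbb E\max F\ge D/(2\sqrt n)$. Lemma 4 applies with $\sigma=n^{-1/2}$ and $\kappa=D/2$.

In both cases $\kappa\ge D/4$. By (14) and (15), in both cases we also have

$$\sigma\ge\frac{\delta n}{\sqrt{5+4\ln(1+n)}}.$$

Set $b=\min\{\kappa/4,\delta n/(2\sigma)\}$ and $\lambda_i=\min\{i,n+1-i\}/n$, so that $\sum_i\lambda_i\ge n/4$. Concatenate $\lfloor T/n\rfloor$ independent copies of the construction, with zero means in any remaining rounds. Consecutive means differ by at most $2b\sigma/n\le\delta$, including at the boundaries between copies. Every realization therefore satisfies (2).

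Apply Lemma 4 to each copy, conditionally on the past. The expected regret is at least

$$\frac T{2n}\cdot\frac{b\kappa\sigma n}8=\frac{\kappa T}{16}\min\Big\{\frac{\kappa\sigma}4,\frac{\delta n}2\Big\}\ge\frac{cD^2\rho^*T}{\sqrt{\ln(1/\delta)}}.$$

**Part (b).** Draw a uniform arm $z$ and let $\phi_x=\mathbf 1\{x=z\}\in\mathbb R$. Put $\sigma=\min\{1,\sqrt{K/T}\}$ and $F(x)=\sigma\phi_x$. Lemma 4 applies with $n=T$, $\kappa=1/2$, $b=1/8$ and $\lambda_i=1$. It gives expected regret at least $\sigma T/32$, so some fixed $z$ has at least this regret. ∎
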